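\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Y}{\mathcal{Y}}

\title{Insertion Sort and the Representation Theorem\\
for Partially Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that block-switch invariant functions
have the form computed by a partially exchangeable network (PEN). Once the
windows of a sequence are numbered, each step of insertion sort can be carried
out by one block-switch, and the theorem follows. We also show that the
original statement needs a correction: for order $d\geq 2$, it is false unless
the switched blocks may share symbols. For blocks that share no symbol, we
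obtain a representation of order $2d-1$.
\end{abstract}

\section{Introduction}

We give a simple proof of the representation theorem behind partially
exchangeable networks (PENs), an architecture for Markovian data due to
\citet{wiqvist}. Their Theorem~1 says that a $d$-block-switch invariant
function of a sequence depends only on the first $d$ symbols and on one real
sum, taken over the windows of length $d+1$. The difficulty is to show that two
sequences with the same beginning and the same windows are connected by
block-switches. \citet{wiqvist} quote this from
\citet[Proposition~27]{diaconis}. Here it is proved in a few lines, and the only
outside fact used is unique factorization of integers.

The definition of a block-switch requires care. \citet{wiqvist} ask the two
blocks to occupy disjoint positions, and with this requirement their theorem is
false for every $d\geq2$. We ask the blocks to have no \emph{window} in common.
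For $d\leq 1$, this gives the same invariant functions as their verbal
definition. For every $d$, it gives a hypothesis that is necessary as well as
sufficient for their conclusion, so it cannot be weakened.

The \textbf{main contributions} of this note are:
\begin{itemize}
\item A proof of the representation theorem by insertion sort, for all orders,
lengths and countable alphabets (Section~\ref{sec:main});
\item A counterexample to the statement with disjoint blocks, and a proof that
it becomes true with longer windows (Section~\ref{sec:disjoint}). The main proof
does not depend on this part.
\end{itemize}

\section{Sequences and their windows}\label{sec:background}

Fix a nonempty alphabet $\Y$ and integers $0\leq d\leq M$, and write
$y_{i:j}=y_i\cdots y_j$. A \emph{state} is a word of length $d$. A
\emph{window} is a word of length $d+1$, viewed as a step from its first $d$
symbols to its last $d$ symbols. A sequence $y\in\Y^M$ is then the same thing as
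a \emph{walk}: the initial state $y_{1:d}$, followed by the $M-d$ windows
$y_{i:(i+d)}$, each leaving from the state just reached. This is the usual
de~Bruijn graph picture.

\subsection{Connecting sequences with the same windows}

It is well known that walks with the same start and the same steps are related
by exchanging pieces. \citet{diaconis} treat first-order transition counts.
Versions for longer windows come from string matching and computational biology
\citep{ukkonen,pevzner,kandel}. \citet[Lemmas~3 and~4]{arratia} give a short
proof for digraphs with all in- and out-degrees equal to two, using two
inductions by contraction.

The closest work, and the simplest general proof that we know, is that of
\citet[Proposition~3.3 and Claim~3.4]{karhumaki}. They lengthen the common
prefix of a word and its target. To find a suitable switch, they take the
longest common prefix, then the leftmost later occurrence of the window that
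should come next, and then the first subsequent window of the target that occurs
in the stretch skipped over. From these three extremal choices they deduce that
two repeated states are interlaced.

Our point of view is that of sorting. \citet{christie} sorts permutations by
unconstrained block interchanges, each of which joins two pairs of consecutive
values. Our moves also join two such pairs, and this is exactly what makes them
legal block-switches.

\subsection{Encoding windows by a sum}

Following \citet{zaheer}, \citet{wiqvist} encode windows by distinct powers of
$1/2$. This can lose information when windows repeat, since
$\frac12+\frac18+\frac18=\frac14+\frac14+\frac14$. We use logarithms of primes,
the remedy that \citet[Appendix~A.3]{wagstaff} give for multisets.

\section{The representation theorem}\label{sec:main}

\subsection{Block-switches and invariance}

\begin{definition}[\textbf{Block-switch}]\label{def:switch}
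Cut the walk of a sequence into consecutive, possibly empty, pieces $PUQVR$. If
$U$ and $V$ start at the same state and end at the same state, then $PVQUR$ is
again a walk from the same initial state. The passage from the first walk to the
second is a \textbf{$d$-block-switch}. A function on $\Y^M$ is
\textbf{$d$-block-switch invariant} if no such switch changes its value.
\end{definition}

An empty piece starts and ends at the state where it sits. In terms of symbols,
$U$ and $V$ spell two blocks whose first $d$ symbols agree and whose last $d$
symbols agree. These moves are the $(d+1)$-switchings of \citet{karhumaki}.
Allowing $U$ or $V$ to be empty adds no new move, since the switch then exchanges
two adjacent loops at one state.

\subsection{From sorting to representation}

\begin{theorem}\label{th:main}
Let $\Y$ be countable and let $A$ be any set. A function $F:\Y^M\to A$ is
$d$-block-switch invariant if and only if there are
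$\phi:\Y^{d+1}\to\mathbb{R}$ and $\rho:\Y^d\times\mathbb{R}\to A$ with
\begin{equation}\label{eq:pen}
F(y)=\rho\left(y_{1:d},\ \sum_{i=1}^{M-d}\phi\bigl(y_{i:(i+d)}\bigr)\right)
\qquad\text{for all } y\in\Y^M.
\end{equation}
\end{theorem}

\begin{proof}
A switch keeps the initial state and permutes the windows, so \eqref{eq:pen}
implies invariance. Conversely, let $F$ be invariant, and let $\phi$ send the
elements of $\Y^{d+1}$ to logarithms of distinct primes. By unique
factorization, the sum in \eqref{eq:pen} determines the windows with their
multiplicities. Hence $\rho$ exists provided that $F(x)=F(y)$ whenever $x$ and
$y$ have the same initial state and the same multiset of windows. We turn such
an $x$ into $y$ by switches.

Label the windows of $y$ by $1,\dots,M-d$ in order, and transfer the labels
one-to-one to equal windows of $x$. Put a marker $0$ at the front of both walks.
In every walk from $y_{1:d}$ made of these labelled windows, and for every label
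$t\geq1$,
\begin{equation}\label{eq:key}
\text{the state just after } t-1 \text{ equals the state just before } t,
\end{equation}
because this holds in $y$, and the two states depend only on the labels.

Now run insertion sort on $x$, for $m=1,\dots,M-d$. At step $m$, the labels
$0,\dots,m-1$ already appear in increasing order, not necessarily side by side.
If $m$ comes after $m-1$, do nothing. Otherwise $m$ lies between $a-1$ and $a$
for some $1\leq a\leq m-1$, and the walk reads
\[
\cdots\ (a-1)\ \underbrace{\vphantom{(}\ \cdots\ }_{U}\ m\ \cdots\
\underbrace{a\ \cdots\ (m-1)}_{V}\ \cdots
\]
(here $U$ may be empty and $V$ may be a single window). By \eqref{eq:key}, $U$
and $V$ start at the same state (take $t=a$) and end at the same state (take
$t=m$). Switching them gives
\[
\cdots\ (a-1)\ \underbrace{a\ \cdots\ (m-1)}_{V}\ m\ \cdots\
\underbrace{\vphantom{(}\ \cdots\ }_{U}\ \cdots,
\]
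where $0,\dots,m$ appear in increasing order. After the last step the walk is
that of $y$, so $F(x)=F(y)$.
\end{proof}

For example, let $d=2$, $y=011010$ and $x=010110$. The labelled walk of $x$ is
$0,4,3,1,2$. At step $m=3$ we switch $U=(4)$ with $V=(1,2)$ and reach $y$.

For $d=0$ there is only one state, invariance means permutation invariance, and
\eqref{eq:pen} is the DeepSets form of \citet{zaheer}. For general $d$, the
likelihood of a time-homogeneous Markov chain of order $d$ is a function of
$y_{1:d}$ times a product over windows. The posterior mean is therefore
invariant in the sense of Definition~\ref{def:switch}, so Theorem~\ref{th:main}
covers the functions that PENs were designed to learn.

\paragraph{Real-valued data}
Countability was used only to choose $\phi$. For $\Y=\mathbb{R}^k$, let $\phi$
be an injection of $\Y^{d+1}$ into a basis of $\mathbb{R}$ over $\mathbb{Q}$.
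The sum again determines the multiset of windows, and the proof is unchanged.
Thus \eqref{eq:pen} extends to these uncountable alphabets, in line with a
conjecture of \citet{wiqvist}, although we claim no regularity for $\phi$ or
$\rho$. \citet[Theorem~3.2]{wagstaff} use a similar encoding for finite sets.

\section{Disjoint blocks}\label{sec:disjoint}

We now compare Definition~\ref{def:switch} with the original one. A
\emph{disjoint $d$-switch} exchanges two non-overlapping substrings, of length
at least $d$, whose first $d$ symbols agree and whose last $d$ symbols agree.
This is what \citet{wiqvist} describe in words. Their displayed Definition~1
compares $d+1$ symbols instead, so it defines disjoint $(d+1)$-switches.

\subsection{Failure at the same order}

\begin{proposition}\label{prop:false}
For every $d\geq2$, some function on $\{0,1\}^{3d}$ is invariant under disjoint
$d$-switches but is not of the form \eqref{eq:pen}.
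\end{proposition}

\begin{proof}
Put $z=0^{d-1}$, $x=z1z11z$ and $y=z11z1z$, so that $x\neq y$. Their walks are
$UQV$ and $VQU$, where $U$, $Q$, $V$ spell $z1z$, $1z1$, $z11z$. Any function of
the form \eqref{eq:pen} therefore agrees on $x$ and $y$.

The only repeated substrings of length $d$ in $x$ are $z1$, starting at
positions $1$ and $d+1$, and $1z$, starting at positions $d$ and $2d+1$.
Consider the two blocks of a disjoint $d$-switch of $x$. If they start at $1$
and $d+1$, disjointness forces the first to be $z1$. The second then ends in
$z1$, so it is $z1$ too. If they start at $d$ and $2d+1$, the second is $1z$
because $x$ ends there. The first then ends in $1z$, so by disjointness it is
$1z$ too. Hence every disjoint $d$-switch fixes $x$. Since such switches are
reversible, the indicator function of $x$ is invariant under them, yet it
separates $x$ from $y$.
\end{proof}

With the displayed definition of \citet{wiqvist}, the statement fails for every
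$d\geq0$. Indeed, $0^{d+1}10^{d}$ has no repeated substring of length $d+1$, so
its indicator function is invariant. But this sequence has the same initial
state and windows as $0^{d}10^{d+1}$.

\subsection{Representation with longer windows}

\begin{proposition}\label{prop:longer}
Let $d\geq1$ and $D=2d-1\leq M$. Every $D$-block-switch either leaves the
sequence unchanged or is a disjoint $d$-switch.
\end{proposition}

\begin{proof}
Write $w\equiv_k w'$ if both words have length at least $k$ and their last $k$
symbols agree. Recording each window by its last symbol, a $k$-block-switch is a
move of words
\[
p\,u\,q\,v\,r\ \longmapsto\ p\,v\,q\,u\,r,
\qquad\text{where } p\equiv_k puq \text{ and } pu\equiv_k puqv.
\]
If $|q|\geq k$, then $p$ and $q$ end in the same word $s$ of length $k$, and the
move is the disjoint $k$-switch of $su$ and $sv$.

Take such a move with $k=D$. It is also a move with $k=d$, so we are done if
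$|q|\geq d$. Suppose that $|q|<d$. Since $p\equiv_D puq$, we can write $p=p'q$,
and since $D-|q|\geq d$, cancelling $q$ gives $p'\equiv_d pu$. With $e=qu$ and
$f=qv$, the move becomes
\[
p'efr\ \longmapsto\ p'fer,\qquad\text{where } p'\equiv_d p'e\equiv_d p'ef.
\]
If $|f|\geq d$, this is a disjoint $d$-switch, with $(e,f,\text{empty})$ in the
roles of $(u,q,v)$. If $|e|\geq d$, use $(\text{empty},e,f)$ instead. Otherwise
$|uqv|<D$. The words $puqv$ and $pvqu$ have the same last $D$ symbols, namely
the common end state of the two switched pieces. Hence $uqv=vqu$, and the
sequence is unchanged.
\end{proof}

\begin{corollary}
Let $\Y$ be countable, let $D=\max(0,2d-1)\leq M$, and let $F:\Y^M\to A$ be
invariant under disjoint $d$-switches. Then \eqref{eq:pen} holds with $D$ in
place of $d$.
\end{corollary}

\begin{proof}
For $d=0$, the function $F$ is permutation invariant. For $d\geq1$, it is
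$D$-block-switch invariant by Proposition~\ref{prop:longer}. In both cases
Theorem~\ref{th:main} applies.
\end{proof}

Since $D=d$ for $d\in\{0,1\}$, the theorem with the original verbal definition
holds for these two orders, and by Proposition~\ref{prop:false} for no others.

\section{Discussion}

The proof of Theorem~\ref{th:main} is short because its induction asks for
little. To extend a common prefix, one must bring a prescribed window to a
prescribed position, and then search for matching end points of the two blocks.
Insertion sort only keeps the labels in the right relative order. The place where
the next label falls then supplies all four end points, and the single identity
\eqref{eq:key} matches them. The three extremal choices and the auxiliary claim
of \citet{karhumaki} are not needed. Neither are the contractions of
\citet{arratia}, nor the quotient construction and the cited proposition of
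\citet{wiqvist}.

One question is left open. For disjoint blocks, Proposition~\ref{prop:false}
shows that the order $2d-1$ cannot be lowered to $2d-2$ when $d=2$. We have not
determined the least possible order for $d\geq3$.

\end{document}
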